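# Sharp Minimax Regret for High Probability Dosage Selection with Patient-Specific Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear contextual bandits can keep the *expected* toxicity of every dose below a threshold $\tau$ with regret $\mathrm{poly}(d)\sqrt T$. A patient, however, is harmed by the *realized* toxicity. We determine the cost of controlling it when patients have their own unobserved coefficients, drawn i.i.d. from an unknown bounded law, and the contexts are non-adaptive. Each dose may be toxic with conditional probability at most $\delta$. Let $T=d^\lambda$ and $\kappa=\log(1/\delta)/(2\lambda)$. Fix $\tau\in(0,1)$, and let $d,\lambda\to\infty$ and $\delta\to0$ with $\lambda=d^{o(1)}$. Against an oracle that takes no risk, the minimax regret is
$$(1+o(1))\,T\min\{1-\tau,\ \tanh^2\kappa\}.$$
Against an oracle that takes risk $\delta/2$, it is $\Theta(T\min\{1,\kappa\})$. An algorithm that uses only the first $\approx\lambda$ moments of the toxicity attains both bounds. The lower bounds apply to all safe algorithms, even with i.i.d. contexts.

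## 1 Introduction

A dose whose average toxicity is acceptable may still overdose many individuals. For this reason, *High Probability Contextual Bandits for Optimal Dosage Selection* (Anonymous; henceforth HPCB) requires the realized toxicity to stay below $\tau$ with probability $1-\delta$ in every round. Its algorithm adds the margin $\gamma\sqrt{2\log(1/\delta)}$ to the mean toxicity, where $\gamma$ is a known sub-Gaussian constant. Its regret is $\widetilde{\mathcal O}(d\sqrt T)$ against an oracle that must use the same margin.

That comparison leaves out the efficacy lost to the margin, which can far exceed the real variability of the patients. HPCB observes that knowledge of the noise law would permit larger doses. It also asks how regret depends on $\delta$, and how far the threshold of an expected-cost algorithm must be lowered to control the tail. Behind all three points is one question: how much of each patient's toxicity tail can be learned from earlier patients?

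We answer it for the standard linear model of individual variability, in which each patient has their own coefficient vector. In the worst case, $d^m$ patients certify essentially what a moment inequality of degree $m$ certifies, and no more.

**Contributions.** Assume bounded i.i.d. coefficients and non-adaptive contexts, and write $T=d^\lambda$.

1. *The minimax regret* (Theorem 7.1). In the regime of the abstract, we find the exact leading constant against the zero-risk oracle and the exact order against the oracle with risk $\delta/2$. Realized-cost constraints are therefore superpolynomially harder than expected-cost constraints in the same linear model.
2. *Polynomial horizons* (Theorem 7.2). Fix $\tau$, $\delta$ and $m<\lambda<m+1$, with $m\ge1$ an integer. For large $d$, one minus the minimax average regret against the zero-risk oracle is of order $\max\{\tau,\delta^{1/m}\}$.
3. *The sub-Gaussian margin cannot be learned away* (Corollary 7.3). When $\delta=T^{-a}$, $\lambda\to\infty$ and $\lambda=d^{o(1)}$, there are instances on which every safe learner must use the margin of HPCB, including its constant, for almost all patients.

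The main technical step is Lemma 6.2. It turns a polynomial inequality into two patient populations whose toxicity laws agree exactly at about $d^{m+1}$ contexts, while only one population is at risk at a further context.

## 2 Problem Formulation

**Notation.** We write $[T]=\{1,\dots,T\}$, $x_+=\max\{x,0\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The law of $Z$ is $\mathcal L(Z)$, and $|y|$ is the number of ones in $y\in\{0,1\}^k$. The Chebyshev polynomial $\mathsf T_m$ satisfies $\mathsf T_m(\cosh u)=\cosh mu$. Throughout, $d,T\ge2$, $\tau\in(0,1)$ and $\delta\in(0,1/2)$.

In round $t\in[T]$, the learner sees a context $X_t\in\mathcal X\subset[-1,1]^d$ and gives a dose $\alpha_t\in[0,1]$. It then observes the efficacy and the toxicity,
$$R_t=\alpha_t\langle X_t,\theta_t\rangle,\qquad C_t=\alpha_t\langle X_t,\mu_t\rangle .$$

**Assumption 1** (Patient-specific coefficients). *The unobserved pairs $(\theta_t,\mu_t)$ are i.i.d. with an unknown law $\nu$ on $[-1,1]^{2d}$. Their mean is $(\theta^*,\mu^*)$.*

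**Assumption 2** (Bounded signals). *For each $x\in\mathcal X$, almost surely $|\langle x,\theta_t\rangle|\le1$ and $0\le\langle x,\mu_t\rangle\le1$.*

**Assumption 3** (Non-adaptive contexts). *The context sequence is independent of the coefficients and of the learner's randomization. It may be any fixed sequence, or it may be random.*

This is a special case of the HPCB model, with bounded cost noise $\xi_t^c=\langle X_t,\mu_t-\mu^*\rangle$. Additive i.i.d. noise corresponds to a random intercept.

Let $P_x=\mathcal L(\langle x,\mu_t\rangle)$. For a law $P$ on $[0,1]$ and $\epsilon\ge0$, define
$$q_\epsilon(P)=\min\{y\in[0,1]:P((y,1])\le\epsilon\},\qquad \bar\alpha_\epsilon(P)=\frac{\tau}{\max\{\tau,q_\epsilon(P)\}} .$$
Thus $\bar\alpha_\epsilon(P_x)$ is the largest dose whose toxicity at context $x$ exceeds $\tau$ with probability at most $\epsilon$. It is never below $\tau$.

A learner is **safe** if, on every instance, with probability at least $1-1/T$,
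$$\alpha_t\le\bar\alpha_\delta(P_{X_t})\qquad\text{for all }t\in[T].$$

The *oracle with risk $\delta_0$* knows $\nu$. It gives $\alpha_t^*=\bar\alpha_{\delta_0}(P_{X_t})$ if $\langle X_t,\theta^*\rangle>0$, and $\alpha^*_t=0$ otherwise. The regret and the minimax regret are
$$\mathcal R_{\delta_0}(T)=\sum_{t=1}^T(\alpha_t^*-\alpha_t)\langle X_t,\theta^*\rangle,\qquad \mathfrak R_{\delta_0}=\inf_{\text{safe learners}}\ \sup_{\text{instances}}\ \mathbb E\,\mathcal R_{\delta_0}(T).$$
We study $\delta_0=0$ and $\delta_0=\delta/2$. Some gap between $\delta_0$ and $\delta$ is needed even for a single context, since an atom of mass $\delta$ cannot be distinguished from a slightly heavier one.

## 3 Related Work

Stage-wise constraints on the expected cost admit $\mathrm{poly}(d)\sqrt T$ regret in linear bandits (Amani et al., 2019; Pacchiano et al., 2021, 2024). Constraints on the probability of a toxic response go back to Eichhorn & Zacks (1973). HPCB brings them to contextual bandits, and Dragazis & Pacchiano (2026) develop the same approach with a known dose–response curve. These two papers are the closest to ours. Their benchmark is restricted by a given sub-Gaussian constant, whereas ours uses the true tail.

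Random coefficient regression is classical (Hildreth & Houck, 1968; Beran & Hall, 1992). Its conditional moments are polynomials in the covariates, a fact used for identification by Hermann & Holzmann (2021) and used again by our algorithm. Gaillac & Gautier (2022) and the preprint arXiv:2612.32456 study recovery of a law from a restricted set of projection directions. Our question is instead which tail bounds are certified by finitely many projections in high dimension. Barber et al. (2021) discuss the impossibility of conditional prediction when no model is assumed at all.

Several of our tools are borrowed. Tail bounds from moments are due to Chebyshev and Markov; see Bertsimas & Popescu (2005). The duality between polynomial approximation and moment matching is a standard source of lower bounds (Linial & Nisan, 1990; Wu & Yang, 2019). Diakonikolas et al. (2017) hide a moment-matched law in one direction of a Gaussian. We need the other directions to be supported below $\tau$, which calls for a different construction. Signed measures with vanishing projections are familiar in tomography (Logan, 1975). Our contexts form the set system of Nisan & Wigderson (1994), and our first-visit argument is in the spirit of Li et al. (2008).

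## 4 Constraint formulation

We first show that approximate knowledge of $m$ moments yields a feasible dose. Define $u_+>0$ by $\cosh^2u_+=2/\delta$.

**Lemma 4.1.** *Let $P,Q$ be laws on $[0,1]$ whose first $m$ moments each differ by at most $w_*=(\tau/28)^m/(4m)$. Then, for an absolute constant $A_0$,*
$$\bar\alpha_\delta(Q)\ge\bar\alpha_0(P)\operatorname{sech}^2(u_+/m),\qquad \bar\alpha_\delta(Q)\ge\bar\alpha_{\delta/2}(P)-\frac{A_0\log(1/\delta)}{\tau m}.$$

*Proof.* See A.1. □

### 4.1 Algorithm

Let $\Phi_t=(X_t,X_t^{\otimes2},\dots,X_t^{\otimes m})\in\mathbb R^D$, where $D\le2d^m$. Put $\Sigma_t=D^{-1}I+\sum_{s<t}\Phi_s\Phi_s^\top$ and $\beta=1+\sqrt{2\log(2(m+1)T^2)}$. For $j\in[m]$, define
$$\hat r_t=\Phi_t^\top\Sigma_t^{-1}\sum_{s<t}\Phi_s\frac{R_s}{\alpha_s},\qquad \hat M_{t,j}=\Phi_t^\top\Sigma_t^{-1}\sum_{s<t}\Phi_s\Big(\frac{C_s}{\alpha_s}\Big)^j,\qquad w_t=\beta\|\Phi_t\|_{\Sigma_t^{-1}}.\tag{1}$$

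**Algorithm 1** (Moment-Constrained Dosing, degree $m$). In each round $t$:

1. Observe $X_t$ and compute (1).
2. Let $\mathcal Q_t$ be the set of laws on $[0,1]$ whose $j$-th moment is within $w_t$ of $\hat M_{t,j}$ for all $j\in[m]$.
3. Set $\hat\alpha_t=\inf_{Q\in\mathcal Q_t}\bar\alpha_\delta(Q)$, or $\hat\alpha_t=\tau$ if $\mathcal Q_t$ is empty.
4. Give $\alpha_t=\hat\alpha_t$ if $\hat r_t>0$, and $\alpha_t=\tau/T$ otherwise.

All doses are positive, so (1) is well defined. Step 3 is a univariate moment problem for every $d$.

## 5 Regret Analysis

**Lemma 5.1.** *With probability at least $1-1/T$, for all $t$ we have $P_{X_t}\in\mathcal Q_t$ and $|\hat r_t-\langle X_t,\theta^*\rangle|\le w_t$. Moreover, $\sum_t\min\{1,w_t\}\le\beta\sqrt{2TD\log(1+TD)}$ always.*

*Proof.* See A.2. □

The regret splits into the cost of using only $m$ moments and the cost of estimating them.

**Theorem 5.1.** *Under Assumptions 1–3, Algorithm 1 is safe for every $m\ge1$, and*
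$$\mathbb E\,\mathcal R_0(T)\le T\min\{1-\tau,\tanh^2(u_+/m)\}+E_m,$$
$$\mathbb E\,\mathcal R_{\delta/2}(T)\le T\min\Big\{1-\tau,\frac{A_0\log(1/\delta)}{\tau m}\Big\}+E_m,$$
*where $E_m=(A/\tau)^m\sqrt{d^mT}\,\log(dT)$ and $A$ is an absolute constant.*

*Proof.* See A.3. □

## 6 Lower bound

The learner observes more than moments. For example, it may notice that no toxicity per unit dose has ever exceeded $\tau$. We show that such information does not help in the worst case.

**Definition 6.1.** An *$(m,c,\delta_0)$-decoy on $k$ bits* is a random affine function $F:\{0,1\}^k\to[0,1]$ such that:

- (i) $F(y)$ has the same law for all $y$ with $|y|\le m$;
- (ii) $\Pr(F(\mathbf 0)>\tau)\le\delta_0$;
- (iii) $\Pr(F(\mathbf 1)\ge c)>\delta$.

Think of $y$ as recording which of $k$ particular risk factors a patient has. Any $m$ of them leave the toxicity law unchanged, but all $k$ together make a large dose dangerous.

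**Lemma 6.1.** *Suppose that an $(m,c,\delta_0)$-decoy on $k>m$ bits exists, with $c>\tau$ and $d\ge2k^2$. Put*
$$\Delta=2T^{-1/2}+T(2k/d)^{m+1}.\tag{2}$$
*There is an instance with i.i.d. contexts, $\langle X_t,\theta^*\rangle=1$ and $\alpha_t^*=1$, on which every safe learner satisfies $\mathbb E\,\#\{t:\alpha_t>\tau/c\}\le\Delta T$. Hence $\mathfrak R_{\delta_0}\ge(1-\Delta)(1-\tau/c)T$.*

*Proof.* See B.1. □

The next lemma builds a decoy from a polynomial inequality.

**Lemma 6.2.** *Let $0<\eta<\tau/2$, $b=\tau-2\eta$ and $\tau<c\le1-2\eta$. Let $I\subset[0,1-2\eta]$ be a nondegenerate closed interval, and put*
$$\omega(x)=2\delta\Big(1+\frac{|x-b|}{\eta}\Big)+\frac{4(x-b)_+}{\eta}.$$
*Suppose that every real polynomial $\psi$ of degree at most $m$ satisfies*
$$|\psi|\le\omega\text{ on }I\quad\Longrightarrow\quad|\psi(c)|\le1.\tag{3}$$
*Then for every integer $k\ge2m^2/\eta$ there is an $(m,c,\delta/2)$-decoy on $k$ bits. If $I\subset[0,b]$, it is an $(m,c,0)$-decoy.*

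*Proof.* See B.2. □

Define $u_->0$ by $e^{u_-}(1+\min\{u_-,m\})=(2\delta)^{-1/2}$. As $\delta\to0$, both $u_-$ and $u_+$ are $(\frac12+o(1))\log(1/\delta)$, uniformly in $m$.

**Theorem 6.1.** *Let $m\ge1$, $\rho=\min\{\tau/2,1-\tau\}$ and $k=\lceil8m^4/\rho\rceil$. Suppose that $d\ge2k^2$ and that $\Delta\le1$ in (2). Then:*

*(a)* $\ \mathfrak R_0\ge(1-\Delta)\,T\,\big[1-\cosh(2/m)\max\{\tau,\operatorname{sech}^2(u_-/m)\}\big]$.

*(b) If $\delta\le e^{-300}$, then* $\ \mathfrak R_{\delta/2}\ge(1-\Delta)\,T\,\dfrac{\rho}{360}\min\Big\{1,\dfrac{\log(1/\delta)}m\Big\}$.

*Proof.* See B.3 and B.4. □

The numerical constants in (b) are not optimized. Because the construction matches laws exactly, both bounds remain true if the learner is told the whole law $P_{X_t}$ after each round.

## 7 Minimax regret

Write
$$\lambda=\frac{\log T}{\log d},\qquad\kappa=\frac{\log(1/\delta)\,\log d}{2\log T}.$$

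**Theorem 7.1** (Main theorem). *Under Assumptions 1–3, fix $\tau$ and let $d\to\infty$ and $\lambda\to\infty$ with $\lambda=d^{o(1)}$.*

*(a) If $\delta\to0$, then*
$$\mathfrak R_0=(1+o(1))\,T\min\{1-\tau,\ \tanh^2\kappa\}.$$

*(b) If $\delta\le e^{-300}$, whether fixed or varying, then $\mathfrak R_{\delta/2}=\Theta(T\min\{1,\kappa\})$, with constants depending only on $\tau$.*

*Proof.* See C.1. □

In particular, if $\delta=T^{-a}$ for a fixed $a>0$, then $\kappa\to\infty$. Against the zero-risk oracle, no safe learner then improves asymptotically on the worst-case loss $(1-\tau)T$ that comes from treating at the a priori safe dose $\tau$.

**Theorem 7.2** (Polynomial horizons). *Under Assumptions 1–3, fix $\tau$, $\delta$, an integer $m\ge1$ and $\lambda_0\in(m,m+1)$. Let $T=\lfloor d^{\lambda_0}\rfloor$. For all sufficiently large $d$,*
$$\tfrac19\max\{\tau,\delta^{1/m}\}\ \le\ 1-\mathfrak R_0/T\ \le\ 121\max\{\tau,\delta^{1/m}\}.$$

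*Proof.* See C.2. □

This answers the threshold question of HPCB for our model. By Markov's inequality, an expected-cost constraint with threshold $\delta\tau$ controls the tail, and it permits at least a fraction $\delta$ of the zero-risk dose. The case $m=1$ shows that, for $1<\lambda_0<2$, no method improves on this rule or on the dose $\tau$ by more than a constant factor in the worst case.

**Corollary 7.3.** *Fix $a>0$, and let $d,\lambda\to\infty$ with $\lambda=d^{o(1)}$. Set $\delta=T^{-a}$ and $\tau=1/\log(1/\delta)$. There are a number $\gamma$ and an instance with i.i.d. contexts, on which the full dose is never toxic, with the following property. Every learner that is safe on all instances with $\gamma$-sub-Gaussian cost noise gives*
$$\alpha_t\le\frac{(1+o(1))\,\tau}{\langle X_t,\mu^*\rangle+\gamma\sqrt{2\log(1/\delta)}}$$
*in all but $o(T)$ rounds of this instance, in expectation.*

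*Proof.* See C.3. □

## 8 Possible extensions

Our lower bounds need $d$ to be at least a fixed power of $m$, so they do not settle the case of fixed $d$ and $T\to\infty$. We have not determined the leading constant against the oracle with risk $\delta/2$, nor treated contexts that react to past outcomes in the upper bounds. The hard populations have strongly dependent coefficients. It would be useful to identify restrictions on this dependence that are plausible in pharmacology and restore $\mathrm{poly}(d)\sqrt T$ regret.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

Anonymous. High probability contextual bandits for optimal dosage selection. Manuscript.

R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.

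R. Beran, P. Hall. Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics*, 1992.

D. Bertsimas, I. Popescu. Optimal inequalities in probability theory: a convex optimization approach. *SIAM Journal on Optimization*, 2005.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

S. Dragazis, A. Pacchiano. Safety by design: realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755, 2026.

B. Eichhorn, S. Zacks. Sequential search of an optimal dosage, I. *JASA*, 1973.

C. Gaillac, E. Gautier. Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli*, 2022.

A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019; arXiv:1806.01838.

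P. Hermann, H. Holzmann. Bounded support in linear random coefficient models: identification and variable selection. arXiv:2107.03245, 2021.

C. Hildreth, J. Houck. Some estimators for a linear model with random coefficients. *JASA*, 1968.

M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.

N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

B. F. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Mathematical Journal*, 1975.

N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.

A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.

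*Sharp stability for restricted Cramér–Wold projections*. arXiv:2612.32456, 2026.

Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A Upper bound

### A.1 Proof of Lemma 4.1

Let $\psi$ have degree at most $m$ and satisfy $|\psi|\le1$ on $[0,1]$. The polynomial $z^m\psi((1+z)^2/(4z))$ has modulus at most $1$ on the unit circle, and hence on the unit disc.

Every complex $x$ with $|x|=1$ equals $(1+z)^2/(4z)$ for some $0<|z|\le1$, and $|1/z|=|4x-2-z|\le7$. Thus $|\psi(x)|\le7^m$. By Cauchy's estimate, every coefficient of $\psi$ has modulus at most $7^m$. Consequently, for every $\psi$ of degree at most $m$,
$$|\mathbb E_Q\psi-\mathbb E_P\psi|\le m7^mw_*\max_{[0,1]}|\psi|=\tfrac14(\tau/4)^m\max_{[0,1]}|\psi|.\tag{4}$$

*First inequality.* Let $b=\max\{\tau,q_0(P)\}$ and $c=b\cosh^2(u_+/m)$. It suffices to show $q_\delta(Q)\le c$, so assume $c<1$.

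The function $\psi(y)=\mathsf T_m(\sqrt{y/b})^2$ is a polynomial of degree $m$. It lies in $[0,(4/\tau)^m]$ on $[0,1]$, is at most $1$ on $[0,b]$, and is at least $\cosh^2u_+=2/\delta$ on $[c,1]$. Hence $\mathbb E_P\psi\le1$, and (4) gives $\mathbb E_Q\psi\le2$. Markov's inequality gives $Q([c,1])\le\delta$.

*Second inequality.* We use Lemma 25 of Gilyén et al. (2019, arXiv version). For $g\in(0,1)$ and $\epsilon\in(0,1/2)$, it gives a polynomial of degree $O(g^{-1}\log(1/\epsilon))$ that is bounded by $1$ on $[-2,2]$ and is within $\epsilon$ of the sign function on $[-2,2]\setminus(-g,g)$.

Let $b=\max\{\tau,q_{\delta/2}(P)\}$ and $h=A_0\log(1/\delta)/m$, with $A_0\ge1$ sufficiently large. Since $\tau/(b+h)\ge\tau/b-h/\tau$, it suffices to show $q_\delta(Q)\le b+h$. We may assume $b+h<1$, which implies $\delta\ge e^{-m}$.

Shift and rescale the cited polynomial, with $g=h/2$ and $\epsilon=\delta/4$. This gives $\psi:[0,1]\to[0,1]$ of degree at most $m$, with $\psi\le\delta/8$ on $[0,b]$ and $\psi\ge7/8$ on $[b+h,1]$. By (4),
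$$\mathbb E_Q\psi\le\delta/8+\delta/2+\delta/4=7\delta/8 .$$
Hence $Q([b+h,1])\le\delta$. □

### A.2 Proof of Lemma 5.1

Condition on the context sequence. Fix one of the $m+1$ responses $Y_s=\langle X_s,\theta_s\rangle$ or $Y_s=\langle X_s,\mu_s\rangle^j$. The $Y_s$ are independent and lie in $[-1,1]$.

Their means are $\langle\Phi_s,v\rangle$, where $v$ is $\theta^*$ or $\mathbb E\mu_1^{\otimes j}$, padded with zeros. In either case $\|v\|^2\le D$. With $g_s=\Phi_t^\top\Sigma_t^{-1}\Phi_s$, the estimation error at time $t$ is
$$\sum_{s<t}g_s(Y_s-\mathbb EY_s)-D^{-1}\Phi_t^\top\Sigma_t^{-1}v .$$
Since $\Sigma_t^{-1}\preceq DI$, the second term has modulus at most $\|\Phi_t\|_{\Sigma_t^{-1}}$. Also $\sum_sg_s^2\le\|\Phi_t\|^2_{\Sigma_t^{-1}}$. By Hoeffding's inequality, the first term exceeds $(\beta-1)\|\Phi_t\|_{\Sigma_t^{-1}}$ in modulus with probability at most $1/((m+1)T^2)$. A union bound proves the first claim.

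For the second claim we use the potential argument of Abbasi-Yadkori et al. (2011). Since $\min\{1,x\}\le2\log(1+x)$ and $\operatorname{tr}\Sigma_{T+1}\le1+TD$,
$$\sum_t\min\{1,\|\Phi_t\|^2_{\Sigma_t^{-1}}\}\le2\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le2D\log(1+TD).$$
Cauchy–Schwarz finishes the proof. □

### A.3 Proof of Theorem 5.1

On the event of Lemma 5.1, $\alpha_t\le\hat\alpha_t\le\bar\alpha_\delta(P_{X_t})$ for all $t$, so the algorithm is safe. The complementary event contributes at most $1$ to the expected regret.

Work on the event of Lemma 5.1 and put $r_t=\langle X_t,\theta^*\rangle$. There are three cases.

1. If $r_t\le0$ and $\hat r_t\le0$, the round costs at most $1/T$.
2. If exactly one of $r_t,\hat r_t$ is positive, it costs at most $|r_t|\le\min\{1,w_t\}$.
3. If both are positive, it costs at most $(\bar\alpha_{\delta_0}(P_{X_t})-\hat\alpha_t)_+\le1-\tau$. If also $2w_t\le w_*$, Lemma 4.1 applies to $P_{X_t}$ and every $Q\in\mathcal Q_t$. The cost is then at most $\tanh^2(u_+/m)$ for $\delta_0=0$, and at most $A_0\log(1/\delta)/(\tau m)$ for $\delta_0=\delta/2$.

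At most $(2/w_*)\sum_t\min\{1,w_t\}$ rounds have $2w_t>w_*$. The expected regret therefore exceeds the stated leading term by at most
$$2+\big(1+8m(28/\tau)^m\big)\,\beta\sqrt{4Td^m\log(1+2Td^m)}.$$
This is at most $E_m$ for a large enough absolute constant $A$. □

## B Lower bound

### B.1 Proof of Lemma 6.1

*Contexts.* Let $K$ be the largest power of two not exceeding $d/k$, so that $K\ge d/(2k)\ge k$. Fix distinct elements $e_1,\dots,e_k$ of the field $\mathbb F_K$. Index $kK$ of the coordinates by $[k]\times\mathbb F_K$, and set all other coordinates to zero.

For a polynomial $v$ over $\mathbb F_K$ of degree at most $m$, let $x^v$ be the indicator vector of $\{(j,v(e_j)):j\in[k]\}$. Two distinct such polynomials agree at no more than $m$ points. Let $\mathcal X$ consist of $N=\min\{K^{m+1},\lfloor T^{3/2}\rfloor\}$ of these vectors, and draw the contexts i.i.d. uniformly from $\mathcal X$.

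*Populations.* In every population, each used coordinate of $\theta_t$ equals $1/k$, so that $\langle X_t,\theta_t\rangle=1$.

An affine function on the cube is its minimum plus a nonnegative combination of terms $y_j$ and $1-y_j$. We can therefore write the decoy as $F(y)=\sum_jW_j(y_j)$, with random $W_j(0),W_j(1)\in[0,1]$. Define
$$\nu_\circ:\ \ \mu_{(j,e)}=W_j(0),\qquad\qquad \nu_v:\ \ \mu_{(j,e)}=W_j(\mathbb 1\{e=v(e_j)\}).$$
Under $\nu_\circ$, every context has toxicity $F(\mathbf 0)$ per unit dose. By (ii), the oracle gives dose $1$.

Under $\nu_v$, context $x^{v'}$ has toxicity $F(y)$ per unit dose, where $y_j=\mathbb 1\{v'(e_j)=v(e_j)\}$. If $v'\ne v$, then $|y|\le m$, so by (i) its law is the same as under $\nu_\circ$. If $v'=v$, then $y=\mathbf 1$, so by (iii) every dose above $\tau/c$ is infeasible.

*Counting large doses.* Let $\mathcal E_v$ be the event that $x^v$ appears and receives a dose above $\tau/c$ at its first appearance. Up to and including that dose, the interaction has the same law under $\nu_\circ$ and $\nu_v$. Safety under $\nu_v$ therefore gives $\Pr_{\nu_\circ}(\mathcal E_v)\le1/T$.

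The expected number of rounds whose context has appeared before is at most $T^2/(2N)$. Under $\nu_\circ$, it follows that
$$\mathbb E\,\#\{t:\alpha_t>\tau/c\}\le\frac NT+\frac{T^2}{2N}\le2\sqrt T+T^2(2k/d)^{m+1}=\Delta T .$$
Every round has regret $1-\alpha_t\ge0$, and the regret bound follows. □

### B.2 Proof of Lemma 6.2

**Step 1: an interpolation formula.** Let $\mathrm{ev}_a$ denote evaluation at $a$, as a functional on polynomials of degree at most $m$. The convex hull of $\{\pm\mathrm{ev}_a/\omega(a):a\in I\}$ is compact. It contains $\mathrm{ev}_c$, because a separating polynomial would contradict (3). Hence there is a finite representation
$$\mathrm{ev}_c=\sum_iL_i\,\mathrm{ev}_{a_i},\qquad a_i\in I,\qquad\sum_i|L_i|\,\omega(a_i)\le1.\tag{5}$$
Take one with the fewest nodes. Its functionals are linearly independent. Otherwise we could add a multiple of a linear dependence, in a direction that does not increase the last sum, until a coefficient vanishes. So there are at most $m+1$ nodes.

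Any $m+1$ distinct point evaluations are independent. If $c$ were a node, (5) would thus be the trivial representation, which is impossible because $\omega(c)>1$. It follows that there are exactly $m+1$ nodes $a_0,\dots,a_m$, all different from $c$, and
$$L_i=\prod_{j\le m,\ j\ne i}\frac{c-a_j}{a_i-a_j},\qquad\sum_{i=0}^mL_i=1 .$$

**Step 2: from equal moments to equal laws.** Put $a_{m+1}=c$ and $s_i=(a_i-b)/k$ for $0\le i\le m+1$. For $0\le j<l\le m+1$, let the variables $V_{jl}$ be independent, with $V_{jl}$ uniform between $s_j$ and $s_l$. Define
$$B_i=\sum_{j<l,\ \ j,l\ne i}V_{jl}.$$
This sum has $\binom{m+1}2\le m^2$ terms, so $|B_i|\le m^2/k\le\eta/2$. We claim that, as signed measures,
$$\mathcal L(B_{m+1}+ns_{m+1})=\sum_{i=0}^mL_i\,\mathcal L(B_i+ns_i)\qquad\text{for }n=0,1,\dots,m.\tag{6}$$

Fix a real $\sigma\ne0$ and let $z_i=e^{\sigma s_i}$. These numbers are distinct, and
$$\mathbb Ee^{\sigma V_{jl}}=\frac{z_l-z_j}{\sigma(s_l-s_j)}.$$
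Cancelling the factors common to $B_i$ and $B_{m+1}$ gives
$$L_i\,\frac{\mathbb Ee^{\sigma B_i}}{\mathbb Ee^{\sigma B_{m+1}}}=L_i\prod_{j\le m,\ j\ne i}\frac{z_{m+1}-z_j}{z_i-z_j}\cdot\frac{s_i-s_j}{s_{m+1}-s_j}=\prod_{j\le m,\ j\ne i}\frac{z_{m+1}-z_j}{z_i-z_j}.$$
The right side is the $i$-th Lagrange weight at $z_{m+1}$ for the nodes $z_0,\dots,z_m$. Interpolating $z\mapsto z^n$ therefore yields
$$\sum_{i=0}^mL_i\,z_i^n\,\mathbb Ee^{\sigma B_i}=z_{m+1}^n\,\mathbb Ee^{\sigma B_{m+1}} .$$
Both sides of (6) are compactly supported and have the same Laplace transform, which proves (6).

Let $V$ be an independent uniform variable on $[0,1]$, and define the random affine functions
$$G_i(y)=b+\eta/2+B_i+\eta V+s_i|y|,\qquad0\le i\le m+1.$$
Each takes values in $I_i=[\min\{a_i,b\},\ \max\{a_i,b\}+2\eta]\subset[0,1]$. Moreover, $G_i(\mathbf 0)\le\tau$ and $G_{m+1}(\mathbf 1)\in[c,c+2\eta]$. By (6),
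$$\mathcal L(G_{m+1}(y))+\sum_{L_i<0}|L_i|\,\mathcal L(G_i(y))=\sum_{L_i>0}L_i\,\mathcal L(G_i(y))\qquad\text{whenever }|y|\le m.\tag{7}$$

**Step 3: removing the dependence on $y$.** The right side of (7) still depends on $y$. We cancel this dependence by adding further affine functions with positive weights.

For $s>0$, let $J$ be uniform on $[k]$, independent of everything else, and put
$$H_s(y)=s\Big(V+\sum_{j<J}y_j\Big)+(1-y_J)\big(\eta+s(k-J)\big).$$
Given $(J,V)$, this is affine in $y$. Fix $y$ with $|y|=n$.

- As $J$ runs over the positions of the ones of $y$, the sum $\sum_{j<J}y_j$ takes the values $0,\dots,n-1$. The corresponding ranges of $H_s(y)$ are intervals of length $s$ that tile $[0,sn]$.
- If $J$ is the position of the $\ell$-th zero, then $\sum_{j<J}y_j=J-\ell$ and $H_s(y)=\eta+s(k-\ell+V)$. For $\ell=1,\dots,k-n$, these ranges tile $[sn+\eta,\ sk+\eta]$.

So $H_s(y)$ is uniform on the part of $[0,sk+\eta]$ outside the range of $\eta V+s|y|$. For $s<0$, set $H_s(y)=sk+H_{-s}(\mathbf 1-y)$. In both cases,
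$$\mathcal L(\eta V+s|y|)+\frac{k|s|}\eta\,\mathcal L(H_s(y))$$
equals $1/\eta$ times Lebesgue measure on $[\min\{0,sk\},\ \max\{0,sk\}+\eta]$, for every $y$.

Put $\bar G_i=b+\eta/2+B_i+H_{s_i}$, with $H_0=0$. It takes values in $I_i$, and
$$\mathcal L(G_i(y))+\frac{|a_i-b|}\eta\,\mathcal L(\bar G_i(y))\quad\text{does not depend on }y.\tag{8}$$

**Step 4: the decoy.** Let $F$ be

- $G_{m+1}$ with probability $2\delta$;
- $G_i$ with probability $2\delta|L_i|$, for each $i$ with $L_i<0$;
- $\bar G_i$ with probability $2\delta L_i|a_i-b|/\eta$, for each $i$ with $L_i>0$;
- the zero function with the remaining probability.

Since $\sum_iL_i=1$, the first three items have total probability
$$2\delta\sum_{L_i>0}L_i\Big(1+\frac{|a_i-b|}\eta\Big),$$
which is at most $1$ by (5). Thus $F$ is well defined.

Property (i) follows from (7) and (8). Property (iii) follows from $G_{m+1}(\mathbf 1)\ge c$.

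For (ii), the event $F(\mathbf 0)>\tau$ requires $F=\bar G_i$ with $a_i>b$. By (5), its probability is at most
$$2\delta\sum_i|L_i|\frac{(a_i-b)_+}\eta\le\frac\delta2 .$$
If $I\subset[0,b]$, this probability is zero. □

### B.3 Proof of Theorem 6.1(a)

Choose
$$b=\frac\tau{\cosh(2/m)},\qquad\eta=b\sinh^2(1/m),\qquad I=[0,b],\qquad c=b\min\{\cosh^2(u_-/m),\ 1/\tau\}.$$
Then $b+2\eta=\tau$ and $c\le b/\tau\le1-2\eta$. Also $\eta\ge\tau/(4m^2)$, so $k\ge2m^2/\eta$.

The bracket in the theorem equals $1-\tau/c$. Instances with $\theta_t=0$ show that $\mathfrak R_0\ge0$, so we may assume $c>\tau$. By Lemmas 6.1 and 6.2, it remains to verify (3).

Let $x(z)=b(1+z)^2/(4z)$ and $r=e^{-2/m}$. The map $x$ sends the unit circle onto $[0,b]$, and $x(r)=b+\eta$. For $|z|=1$,
$$b+\eta-x(z)=\frac b{4r}|1-rz|^2,\qquad\text{and}\qquad\eta=\frac b{4r}(1-r)^2 .$$
Hence $\omega(x(z))=2\delta|1-rz|^2/(1-r)^2$.

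Suppose that $|\psi|\le\omega$ on $I$. The function $z^m\psi(x(z))/(1-rz)^2$ is analytic on the closed unit disc, and its modulus on the circle is at most $2\delta/(1-r)^2$.

Write $c=b\cosh^2(u/m)$ with $0<u\le u_-$. The maximum principle at $z=e^{-2u/m}$ gives
$$|\psi(c)|\le2\delta\,e^{2u}\left(\frac{1-e^{-2(1+u)/m}}{1-e^{-2/m}}\right)^2 .$$
The ratio in parentheses is at most $1+u$, by concavity of $1-e^{-x}$. It is also at most $1/(1-e^{-2/m})\le1+m/2$. Therefore
$$|\psi(c)|\le2\delta e^{2u}(1+\min\{u,m\})^2\le1.\qquad\square$$

### B.4 Proof of Theorem 6.1(b)

Choose
$$n=\lfloor\tfrac15\log(1/\delta)\rfloor\ge60,\qquad h=\min\Big\{\frac14,\frac n{60m}\Big\},\qquad\eta=\rho h,$$
$$b=\tau-2\eta,\qquad I=[b-\rho,b+\rho],\qquad c=b+\rho\sin4h .$$
Then $I\subset[0,1-2\eta]$. Since $\sin4h\ge3h$, we have $\tau+\eta\le c\le1-2\eta$. Also $\eta\ge\rho/(4m)$, so $k\ge2m^2/\eta$. Finally,
$$1-\tau/c\ge\eta\ge\frac\rho{360}\min\Big\{1,\frac{\log(1/\delta)}m\Big\}.$$
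Again it remains to verify (3).

Suppose that $|\psi|\le\omega$ on $I$, and put
$$g(\phi)=\psi(b+\rho\sin h\phi)\,\frac{\sin(\phi-4)}{\phi-4},$$
so that $g(4)=\psi(c)$. For real $\phi$ we have $|\rho\sin h\phi|\le\eta|\phi|$, and hence
$$|g(\phi)|\le5(1+|\phi|)\min\{1,|\phi-4|^{-1}\}\le30 .$$
On $[-1,0]$ the second term of $\omega$ vanishes, so $|g|\le4\delta$ there.

Bernstein's inequality (Boas, 1954, Chapter 11) states that an entire function of exponential type at most $\sigma$, bounded by $M$ on $\mathbb R$, has derivative bounded by $\sigma M$ on $\mathbb R$. The type of $g$ is at most $mh+1\le n/30$. Thus $|g^{(n+1)}|\le30(n/30)^{n+1}$ on $\mathbb R$.

Interpolate $g$ at the points $-j/n$ for $j=0,\dots,n$, and evaluate at $4$. The moduli of the Lagrange weights sum to at most
$$\sum_{j=0}^n\frac{(5n)^n}{j!\,(n-j)!}\le(10e)^n\le e^{4n}\le\delta^{-4/5}.$$
Adding the interpolation remainder gives
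$$|g(4)|\le4\delta^{1/5}+30\,\frac{(n/6)^{n+1}}{(n+1)!}\le4e^{-60}+30\,(e/6)^{61}<1.\qquad\square$$

## C Matching the bounds

### C.1 Proof of Theorem 7.1

Fix $\zeta\in(0,1)$. In Theorem 5.1, take $m=\lfloor(1-\zeta)\lambda\rfloor$. Then
$$E_m/T\le d^{-\zeta\lambda/2+o(\lambda)}=o(\lambda^{-2}).$$
In Theorem 6.1, take $m=\lceil(1+\zeta)\lambda\rceil$. Then $k=d^{o(1)}$, so eventually $d\ge2k^2$, and
$$\Delta\le2T^{-1/2}+d^{-\zeta\lambda+o(\lambda)}\to0 .$$
Part (b) follows with $\zeta=1/2$, because $\min\{1,\kappa\}\ge1/\lambda$.

For part (a), recall that $u_\pm=(1+o(1))\lambda\kappa$, and note that $\cosh(2/m)=1+O(\lambda^{-2})$. Put $f(x)=\min\{1-\tau,\tanh^2x\}$. The two theorems give
$$(1-o(1))\,f\Big(\frac{(1-o(1))\kappa}{1+\zeta}\Big)-O(\lambda^{-2})\ \le\ \frac{\mathfrak R_0}T\ \le\ f\Big(\frac{(1+o(1))\kappa}{1-\zeta}\Big)+o(\lambda^{-2}).$$
Both $\lambda$ and $\lambda\kappa=\frac12\log(1/\delta)$ tend to infinity, so $\lambda^{-2}=o(f(\kappa))$. By concavity of $\tanh$, the ratio $f(s\kappa)/f(\kappa)$ lies between $1$ and $s^2$ for every $s>0$.

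All limit points of $\mathfrak R_0/(Tf(\kappa))$ therefore lie in $[(1+\zeta)^{-2},(1-\zeta)^{-2}]$. Letting $\zeta\to0$ completes the proof. □

### C.2 Proof of Theorem 7.2

Apply Theorems 5.1 and 6.1(a) with the given $m$. Since $m<\lambda_0<m+1$, both $E_m/T$ and $\Delta$ tend to zero.

From $e^{2u_+}\le8/\delta$ we get
$$\operatorname{sech}^2(u_+/m)\ge e^{-2u_+/m}\ge\delta^{1/m}/8 .$$
From the definition of $u_-$ we get
$$\operatorname{sech}^2(u_-/m)\le4e^{-2u_-/m}\le4\big(2\delta(1+m)^2\big)^{1/m}\le32\,\delta^{1/m}.$$
The claim follows because $1/9<1/8$ and $32\cosh2<121$. □

### C.3 Proof of Corollary 7.3

Use the construction of B.3 with $m=\lceil2\lambda\rceil$. Since $1/\tau=a\lambda\log d=d^{o(1)}$, we have $k=d^{o(1)}$ and $\Delta\to0$. Also $\cosh^2(u_-/m)=d^{a/2+o(1)}$, which eventually exceeds $1/\tau$. Hence $c=\operatorname{sech}(2/m)\to1$.

All nodes lie in $[0,b]$, so every component of $F$ other than $G_{m+1}$ takes values in $[0,\tau]$. Each toxicity law in B.1 is therefore either supported in $[0,\tau]$, or is the law of $cB+G$, where $B$ is Bernoulli$(2\delta)$ and $G\in[0,\tau]$.

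By Kearns & Saul (1998), a centered Bernoulli$(p)$ variable with $p<1/2$ is sub-Gaussian with constant at most $(2\log(1/p-1))^{-1/2}$. By Hoeffding's lemma, $G-\mathbb EG$ has constant at most $\tau/2$. Sub-Gaussian constants are subadditive under arbitrary dependence, by Hölder's inequality. All populations in B.1 thus have $\gamma$-sub-Gaussian cost noise, with
$$\gamma=\frac\tau2+\Big(2\log\Big(\frac1{2\delta}-1\Big)\Big)^{-1/2}.$$

The proof of Lemma 6.1 uses safety only on these populations. Under $\nu_\circ$, where the full dose is never toxic, it gives $\alpha_t\le\tau/c=(1+o(1))\tau$ in all but $\Delta T=o(T)$ rounds in expectation. Finally, $\gamma\sqrt{2\log(1/\delta)}\to1$ and $0\le\langle X_t,\mu^*\rangle\le\tau\to0$, so the denominator in the corollary tends to $1$. □
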